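# Nonlinear ICA from Conditional Independence Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary variable can make nonlinear independent component analysis (ICA) identifiable. Existing guarantees, however, require the learned features to fit a model of the data exactly. For sources from one-parameter exponential families, they also tend to leave a linear mixture unresolved. Here, we prove identifiability for such sources with no fitted model and no invertibility of the feature map. When a continuous auxiliary variable modulates the sources nondegenerately, two regular features are conditionally independent if and only if they depend on disjoint sets of sources. The key condition concerns the complex zeros of the partition function. It holds for generic base measures, and we give explicit criteria for it. The statement is false for every auxiliary variable with finitely many values. We then consider arbitrary measurable features that are minimal sufficient. Under the usual rank condition and a tail bound, which is automatic on compact domains, such features can mix the sources if and only if two sufficient statistics are Gaussian.

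## 1 Introduction

Nonlinear ICA seeks latent sources $\mathbf s=(s_1,\dots,s_d)$ from a mixture $\mathbf x=\mathbf f(\mathbf s)$. In linear ICA, pairwise independence of the outputs separates non-Gaussian sources, by the Darmois–Skitovich theorem (Comon, 1994). For nonlinear mixtures this principle breaks down (Hyvärinen and Pajunen, 1999). A successful remedy is to observe an auxiliary variable $\mathbf y$, such as time, given which the sources are independent (Hyvärinen and Morioka, 2016).

Sasaki and Hyvärinen (2018, Theorem 2) treated a continuous $\mathbf y$. In their model, each source follows a one-parameter exponential family with statistic $\tilde q_i$. They showed that if a bilinear model $\mathbf w(\mathbf y)^\top\mathbf h(\mathbf x)$ reproduces the score of $p(\mathbf y|\mathbf x)$ exactly, and a rank condition holds, then
$$
\tilde{\mathbf q}(\mathbf s)=\mathbf B\mathbf h(\mathbf x)+\mathbf b. \tag{1}
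$$

Later work removed the matrix $\mathbf B$ in other settings. Hyvärinen et al. (2019) did so for smooth invertible features, under a variability condition that never holds for one-parameter families. Khemakhem et al. (2020a) did so for non-monotonic statistics, when the competing solution is another one-parameter model with an injective mixing function. All of these arguments equate two expressions for a conditional density. They say nothing about features that are merely independent given $\mathbf y$, and that may discard most of the information in $\mathbf x$.

In this paper, we keep the one-parameter model and remove the exact fit. Our main result, Theorem 1, shows that *pairwise conditional independence by itself separates the sources*. The number of features is arbitrary, and they need not be invertible or sufficient for $\mathbf y$. The theorem uses the continuity of $\mathbf y$ in an essential way, whereas the proof of (1) uses only finitely many values of $\mathbf y$.

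Theorem 2 returns to the original rank condition. It replaces the exact fit by minimal sufficiency and conditional independence, and needs no smoothness at all. Among light-tailed statistics, the only exception is the Gaussian one known from linear ICA. Finally, we give counterexamples that explain the assumptions.

## 2 Model and Rigid Sources

We first state the model and two conditions on the auxiliary variable. We then introduce the features and the property that replaces non-Gaussianity.

**Problem Formulation:** Write $t_i=\tilde q_i(s_i)$ and $\mathbf t=(t_1,\dots,t_d)$. Throughout, we assume the following.

- **(A1)** We have $\mathbf x=\mathbf f(\mathbf s)$ with $\mathbf f$ Borel and one-to-one. Given $\mathbf y$, the $s_i$ are independent with laws
$$
\frac{\exp(\lambda_i(\mathbf y)\tilde q_i(s_i))}{Z_i(\lambda_i(\mathbf y))}\,\mu_i(ds_i),\qquad Z_i(\theta)=\int e^{\theta\tilde q_i}\,d\mu_i .
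$$
Here $\lambda_i(\mathbf y)$ lies in the interior $\Theta_i$ of $\{\theta\in\mathbb R: Z_i(\theta)<\infty\}$, and no $t_i$ is almost surely constant.

The model of Sasaki and Hyvärinen (2018) is the case where $\mu_i$ is Lebesgue measure. Put $\Theta=\prod_i\Theta_i$, and let $P_{\boldsymbol\theta}$ be the law of $\mathbf s$ with parameter $\boldsymbol\theta\in\Theta$.

**Modulation by the Auxiliary Variable:** We use one of two conditions.

- **(A2)** No nonzero affine function $F$ satisfies $F(\boldsymbol\lambda(\mathbf y))=0$ almost surely.
- **(A3)** No nonzero real-analytic function $F$ on $\Theta$ satisfies $F(\boldsymbol\lambda(\mathbf y))=0$ almost surely.

When $\mathbf y$ has a positive density on an open domain, (A2) follows from the rank condition (I5) of Sasaki and Hyvärinen (2018). Indeed, differentiating an affine relation gives a null vector of their matrix $\sum_n\nabla\boldsymbol\lambda(\mathbf y(n))\nabla\boldsymbol\lambda(\mathbf y(n))^\top$. Condition (A3) is stronger, but a scalar time index can satisfy it.

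**Proposition 1.** *Condition (A3) holds in each of the following cases.*

*(a) $\mathbf y$ has a positive density on an open set, $\boldsymbol\lambda$ is $C^1$ there, and $\nabla\boldsymbol\lambda$ has rank $d$ at one point of the set.*

*(b) $y$ is a scalar with a density, and the $\lambda_i:\mathbb R\to\Theta_i$ are nonconstant real-analytic periodic functions with rationally independent frequencies.*

All proofs are in the appendices.

**Features:** A *feature* is a real Borel function $h(\mathbf x)$. A vector $\mathbf h=(h_1,\dots,h_m)$ of features is *sufficient* if $\mathbf y\perp\mathbf x\mid\mathbf h(\mathbf x)$. This is the defining condition of sufficient dimension reduction. For statements about continuous features, we assume the following.

- **(A4)** Each $\mu_i$ is given by a positive continuous density on an interval $I_i$. Each $\tilde q_i$ is continuous on $I_i$ and takes every value finitely many times.

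**Definition 1 (Regular feature).** *A feature $h$ is regular if $u=h\circ\mathbf f$ is locally Lipschitz on $\prod_iI_i$ and, on each line parallel to a coordinate axis, takes Lebesgue-almost every value finitely many times. It depends on $s_i$ if $u$ is nonconstant on some line parallel to the $i$-th axis.*

On a compact domain, $h$ is regular whenever $u$ is Lipschitz. This is because the number of preimages on a line integrates to the total variation (Banach's indicatrix theorem). On any domain, $h$ is regular if both $\mathbf f$ and $h$ are ReLU or leaky ReLU networks.

**Zeros of the Partition Function:** The function $Z_i$ is holomorphic on the strip $\Theta_i+\mathrm i\mathbb R$. By an *exponential sum* we mean a finite sum $E(z)=\sum_kw_ke^{c_kz}$ with $w_k>0$ and distinct real $c_k$.

**Definition 2 (Rigid source).** *The source $s_i$ is rigid if there is no exponential sum $E$ for which $E/Z_i$ is holomorphic on $\Theta_i+\mathrm i\mathbb R$.*

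Thus every exponential sum must miss some zero of $Z_i$, counting multiplicity. A source with Gaussian $t_i$ is not rigid, because $Z_i$ has no zeros. The next proposition shows that rigidity is common.

**Proposition 2.** *The source $s_i$ is rigid in each of the following cases.*

*(a) Under $P_{\boldsymbol\theta}$, the density of $t_i$ is supported on a compact interval, is piecewise absolutely continuous, and has positive limits at both ends.*

*(b) $Z_i$ is entire of finite order, and there are no constants $\sigma,\gamma$ such that both*
$$
\log Z_i(\xi)=\sigma\xi^2+O(|\xi|)\quad\text{and}\quad \log Z_i(\xi)-\log Z_i(-\xi)=\gamma\xi+O(1) \tag{2}
$$
*hold as $\xi\to\pm\infty$.*

*Moreover, rigidity is generic:*

*(c) Suppose that $t_i$ has a density. Replace $\mu_i$ by $g(\tilde q_i)\mu_i$, where $g$ is bounded and continuous with $\inf g>0$. Then the source is rigid for all $g$ in a dense $G_\delta$ set in the supremum norm.*

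Case (a) covers every compact $I_i$ with a positive $C^1$ base density and a continuous, piecewise $C^2$ statistic whose slopes stay away from zero. Truncated Laplace sources are an example.

Case (b) covers statistics with base density proportional to $e^{-|t|^\beta}$, where $\beta>1$ and $\beta\ne2$, since then $\log Z_i(\xi)\asymp|\xi|^{\beta/(\beta-1)}$. It also covers variance-modulated Gaussian sources truncated to $[-R,R]$. For these, the difference in (2) is $R^2\xi-\frac12\log\xi+O(1)$ as $\xi\to+\infty$.

## 3 Identifiability without an Exact Fit

### 3.1 Pairwise Independent Features

**Separation by Independence:** Our main result is the following.

**Theorem 1.** *Suppose that (A1), (A3) and (A4) hold. If $s_i$ is rigid and two regular features are independent given $\mathbf y$, then at most one of them depends on $s_i$. Consequently, when all sources are rigid:*

*(i) Regular features are pairwise independent given $\mathbf y$ if and only if they depend on disjoint sets of sources.*

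*(ii) A family of nonconstant features of this kind has at most $d$ members. If it has $d$ members, each is a function of a different single source.*

*For regular features that are mutually independent given $\mathbf y$ and sufficient, the same conclusions hold with (A2) in place of (A3).*

The first assertion needs rigidity only for the source in question. Part (ii) also identifies the number of sources.

The proof runs as follows. Independence makes the product of two Laplace transforms, one for each feature, divisible by $Z_i$. Each zero of $Z_i$ must therefore be supplied by one of the two features. If a feature depends on $s_i$, then conditioning on it and on the other statistics leaves finitely many values of $s_i$ with positive probability. The zeros it supplies are then zeros of an exponential sum. Rigidity prevents this from happening for both features.

**Relation with Existing Nonlinear ICA Results:** Sasaki and Hyvärinen (2018), Hyvärinen et al. (2019, Theorem 3) and Khemakhem et al. (2020b) obtain relations like (1) from an exactly fitted bilinear model. The componentwise results of Hyvärinen et al. (2019, Theorem 1) and Khemakhem et al. (2020a) need an invertible relation between true and estimated sources. So does the recent general framework of Yi et al. (2026). Montagna and Locatello (2026) need very few environments, but restrict the mixing to triangular diffeomorphisms.

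Hyvärinen et al. (2019) expressed the hope that invertibility is dispensable in practice. They also observed that the linear indeterminacy had not been shown to belong to the one-parameter model itself. Theorem 1 shows that, for rigid sources, neither invertibility nor the indeterminacy is inherent. Without sufficiency, the price is the stronger condition (A3).

The closest statement we know in spirit is due to Miklau and Suciu (2004): two events on a finite Boolean cube that are independent under all product distributions depend on disjoint coordinates. In our setting, each continuous source has only one varying parameter. Particular pairs of statistics that remain independent throughout an exponential family were studied by Bar-Lev (1983).

### 3.2 Measurable Sufficient Features

**Connection to Sufficient Dimension Reduction:** We call $\mathbf h$ *minimal sufficient* if it is sufficient and is almost surely a function of $\mathbf t$. The second requirement is automatic when the $\tilde q_i$ are one-to-one. The features in (1) are minimal sufficient, and so is every measurable one-to-one transformation of them.

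We now drop (A3), (A4) and rigidity, so that the sources may even be discrete or singular. We assume a tail bound instead.

- **(A5)** There is a constant $C$ such that $\log Z_i(\theta)\le Ce^{C\theta^2}$ for all real $\theta$ and all $i$.

This holds if, for some $\boldsymbol\theta$ and $c>0$, we have $P_{\boldsymbol\theta}(|t_i|>r)\le\exp(-cr\sqrt{\log r})$ for all $i$ and all large $r$. It includes bounded, Gaussian and Poisson statistics.

**Theorem 2.** *Suppose that (A1), (A2) and (A5) hold. The following are equivalent.*

*(a) At most one $t_i$ is Gaussian given $\mathbf y$.*

*(b) Whenever features $h_1,\dots,h_m$ are mutually independent given $\mathbf y$ and minimal sufficient, there are Borel functions $a_{ij}$ with these properties:*

- *$t_i=\sum_ja_{ij}(t_i)$ almost surely;*
- *the $dm$ variables $a_{ij}(t_i)$ are independent given $\mathbf y$;*
- *$h_j$ and $(a_{1j}(t_1),\dots,a_{dj}(t_d))$ are almost surely functions of each other.*

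*Suppose further that (a) and (A4) hold, and that the features in (b) have nonconstant, locally Lipschitz $h_j\circ\mathbf f$. Then $m=d$ and, after a permutation, $h_j(\mathbf x)$ and $\tilde q_j(s_j)$ are almost surely functions of each other.*

In words, a measurable solution can only split individual statistics into independent pieces and bundle those pieces. A locally Lipschitz solution can do neither.

**Relation with Existing Results:** Sasaki and Hyvärinen (2018) justify their exact fit by approximation on compact domains. On such domains, with continuous statistics, both (A5) and (a) are automatic. The description in (b) then needs no additional assumption on the data. Some requirement such as independence of the features is needed to remove $\mathbf B$, since a bilinear model is invariant under linear changes of $\mathbf h$.

If $\mathbf h$ is already known to be affine in $\mathbf t$, the linear Darmois–Skitovich theorem applies. Theorem 2 extends it to all measurable one-to-one maps of $\mathbf t$. For smooth maps of the plane, preservation of independence has been studied through web geometry (Gyotoku, 2026). Our analytic method comes instead from the decomposition theory of probability laws, which combines zeros, convexity and Phragmén–Lindelöf estimates (Cuppens, 1975; Linnik and Ostrovskii, 1977).

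## 4 Counterexamples

The following examples show the role of the main assumptions.

**Proposition 3.**

*(a) Suppose that (A1) and (A4) hold, $d\ge2$, and $\mathbf y$ takes finitely many values. Then there are two regular features that are independent given $\mathbf y$, and that both depend on both $s_1$ and $s_2$.*

*(b) Take two Laplace sources with modulated scales, so that $t_i=|s_i|$. The features $\min(t_1,t_2)$ and $t_1-t_2$ are regular, minimal sufficient, and independent given $\mathbf y$.*

*(c) Take two sources with $p(s_i|\mathbf y)\propto\exp(\lambda_i(\mathbf y)s_i-s_i^4/4)$. The features $s_1+s_2$ and $s_1^3-s_2^3$ are regular, minimal sufficient, and uncorrelated given $\mathbf y$.*

*(d) If $p(s_1|\mathbf y)\propto e^{\lambda_1(\mathbf y)s_1}$ on $[0,1]$, then the binary digits of $s_1$ are independent given $\mathbf y$.*

By (a), no finite number of time segments can replace (A3) in the first assertion of Theorem 1. Part (b) is a classical property of exponential variables (Ferguson, 1964). It shows that rigidity cannot be omitted, and that (A5) cannot be relaxed to exponential tails. By (c), uncorrelatedness is not enough, even for rigid sources. By (d), measurable features can split a rigid source.

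## 5 Conclusion

We showed that one-parameter nonlinear ICA is identifiable without fitting a conditional density. With a nondegenerate continuous auxiliary variable and rigid sources, pairwise conditional independence forces regular features to use disjoint sources. With only the rank condition and light tails, we described all measurable minimal sufficient solutions when at most one statistic is Gaussian.

The results concern the limit of infinite data. Rigidity is sufficient, and we do not claim that it is necessary. In particular, untruncated Gaussian sources with modulated variances are covered by neither theorem. We also leave open whether Theorem 2 holds for all tails between the exponential ones and those allowed by (A5).

## Appendices

We translate the parameters if necessary so that $\mathbf 0\in\Theta$, and normalize each $\mu_i$ to be a probability measure. This preserves (A1)–(A5) and rigidity. Then $P_{\mathbf 0}=\bigotimes_i\mu_i$, and $\mathbb E$ denotes expectation under $P_{\mathbf 0}$. All $P_{\boldsymbol\theta}$ have the same null sets. We write $Z(\boldsymbol\theta)=\prod_iZ_i(\theta_i)$.

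## A Proof of Proposition 1

In case (a), $\boldsymbol\lambda$ is a submersion near the given point. The law of $\boldsymbol\lambda(\mathbf y)$ therefore has a nonzero absolutely continuous part. The zero set of a nonzero analytic function on the connected set $\Theta$ is Lebesgue-null, so (A3) holds.

In case (b), suppose that $F(\boldsymbol\lambda(y))=0$ almost surely. This analytic function of $y$ has uncountably many zeros, so it vanishes on $\mathbb R$. By Kronecker's theorem, $\boldsymbol\lambda(\mathbb R)$ is dense in the box $\prod_i\lambda_i(\mathbb R)$. The box has nonempty interior, so $F\equiv0$. ∎

## B Proof of Proposition 2

We drop the index $i$ and first note two properties of an exponential sum $E$.

Its zeros lie in a vertical strip, because one term dominates when $|\operatorname{Re}z|$ is large.

For each $\rho$, the number of its zeros in the disc $|z-\mathrm i\tau|<\rho$ is bounded uniformly in $\tau\in\mathbb R$. Indeed, the translates $E(\cdot+\mathrm i\tau)$ lie in the compact family $\{\sum_kw_k\zeta_ke^{c_kz}:|\zeta_k|=1\}$. This family does not contain the zero function, so Hurwitz's theorem gives the bound.

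**(a)** Extend the density $p$ by zero, and let $J_l$ be its jumps, located at the points $r_l$. Integration by parts gives
$$
zZ(z)=D(z)-\int e^{zr}p'(r)\,dr,\qquad D(z)=-\sum_lJ_le^{zr_l}.
$$
The first jump is positive and the last is negative. Hence $D$ changes sign on $\mathbb R$ and has a real zero $\xi_0$.

Let $E$ be an exponential sum. By Dirichlet's simultaneous approximation theorem, there are $\tau_n\to\infty$ such that $e^{\mathrm i\tau_nr}\to1$ for every $r$ among the $r_l$ and the $c_k$. Using the Riemann–Lebesgue lemma, we obtain
$$
(z+\mathrm i\tau_n)Z(z+\mathrm i\tau_n)\to D(z),\qquad E(z+\mathrm i\tau_n)\to E(z),
$$
locally uniformly. By Hurwitz's theorem, $Z$ has zeros $z_n+\mathrm i\tau_n$ with $z_n\to\xi_0$. At these points $E$ tends to $E(\xi_0)>0$. Thus $E/Z$ has a pole.

**(b)** Suppose that $E/Z$ is entire. We derive (2).

The zeros of $Z$ are nonreal and occur in conjugate pairs. List those in the upper half-plane as $z_1,z_2,\dots$, with multiplicity and by increasing modulus. They are zeros of $E$, so $|\operatorname{Re}z_n|\le C$ and $|z_n|\ge cn$ for some $c>0$. The product
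$$
\Pi(z)=\prod_n\Big(1+\frac{z^2-2z\operatorname{Re}z_n}{|z_n|^2}\Big)
$$
therefore converges, has the same zeros as $Z$, and satisfies $\log|\Pi(z)|\le O(1+|z|)$.

By Hadamard's theorem, $Z=e^Q\Pi$ with a real polynomial $Q$. Marcinkiewicz (1939) proved that an entire function of finite order $\rho>2$, whose zeros have convergence exponent less than $\rho$, is not a characteristic function. Applied to $Z(\mathrm iz)$, this gives $\deg Q\le2$.

For real $\xi$ with $|\xi|\ge4C$, every factor of $\Pi(\xi)$ is at least one. Hence $0\le\log\Pi(\xi)\le O(|\xi|)$. Also,
$$
|\log\Pi(\xi)-\log\Pi(-\xi)|=O\Big(\sum_n\frac{|\xi|}{\xi^2+|z_n|^2}\Big)=O(1).
$$
Both relations in (2) follow.

**(c)** Put $Z_g(z)=\mathbb E[g(t)e^{zt}]$, and choose $\rho>0$ with $[-\rho,\rho]\subset\Theta$. Let $O_n$ be the set of admissible $g$ for which $Z_g$ has at least $n$ zeros in some disc $|z-\mathrm i\tau|<\rho$. It is open by Hurwitz's theorem.

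To prove density, choose real, continuous, compactly supported functions $\chi_0,\dots,\chi_{n-1}$ with $\mathbb E[\chi_k(t)t^l]=\delta_{kl}$ for $0\le k,l<n$. This is possible because $t$ has infinite support. Set
$$
g_\tau(t)=g(t)+\sum_k\big(b_ke^{-\mathrm i\tau t}+\bar b_ke^{\mathrm i\tau t}\big)\chi_k(t).
$$
Then $Z_{g_\tau}$ vanishes to order at least $n$ at $\mathrm i\tau$ provided that
$$
b_l+\sum_k\bar b_k\,\mathbb E[\chi_k(t)t^le^{2\mathrm i\tau t}]=-\mathbb E[g(t)t^le^{\mathrm i\tau t}],\qquad 0\le l<n .
$$
All these expectations tend to zero as $\tau\to\infty$. This real-linear system is therefore solvable for large $\tau$, with $b_k\to0$. Hence $O_n$ is dense.

By Baire's theorem, $\bigcap_nO_n$ is a dense $G_\delta$ set. Its members give rigid sources, by the uniform bound on the zeros of an exponential sum. ∎

## C Proof of Theorem 1

We begin with a lemma that is also used for Theorem 2. Its proof is the usual log-likelihood-ratio argument of nonlinear ICA, in measurable form.

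**Lemma 1.** *Suppose that (A1) and (A2) hold, and that $h_1,\dots,h_m$ are mutually independent given $\mathbf y$ and sufficient. Then $\mathbf t=\sum_j\mathbf a_j(h_j)$ almost surely, for Borel maps $\mathbf a_j:\mathbb R\to\mathbb R^d$. Moreover, the features are independent under every $P_{\boldsymbol\theta}$.*

*Proof.* For almost every $\mathbf y$, the law of $\mathbf h$ under $P_{\boldsymbol\lambda(\mathbf y)}$ is a product measure, and the conditional law of $\mathbf s$ given $\mathbf h$ is one fixed kernel. By (A2), these values of $\mathbf y$ include $\mathbf y_0,\dots,\mathbf y_d$ whose parameters are affinely independent.

Since the kernel is shared, $dP_{\boldsymbol\lambda(\mathbf y_k)}/dP_{\boldsymbol\lambda(\mathbf y_0)}$ equals the density ratio of the two laws of $\mathbf h$. These are equivalent product measures, so their ratio factorizes. Taking logarithms shows that $(\boldsymbol\lambda(\mathbf y_k)-\boldsymbol\lambda(\mathbf y_0))^\top\mathbf t$ is a sum of functions of the individual $h_j$. Solving these $d$ equations gives the first claim.

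The density of any $P_{\boldsymbol\theta}$ with respect to $P_{\boldsymbol\lambda(\mathbf y_0)}$ is now a product of functions of the individual $h_j$. Such a change of measure preserves their independence. ∎

*Proof of Theorem 1.* Take $i=1$ and write $\mathbf s=(s_1,\mathbf s')$, $\mathbf t=(t_1,\mathbf t')$ and $\boldsymbol\theta=(\theta_1,\boldsymbol\theta')$. Let $u$ and $v$ be the two features, viewed as functions of $\mathbf s$.

**Step 1: an identity between Laplace transforms.** For a bounded random variable $G$, put $L_G(\boldsymbol\theta)=\mathbb E[Ge^{\boldsymbol\theta^\top\mathbf t}]$. This is holomorphic on $\Theta+\mathrm i\mathbb R^d$. For bounded real Borel functions $\phi$ and $\psi$, independence under $P_{\boldsymbol\theta}$ gives
$$
L_{\phi(u)}(\boldsymbol\theta)\,L_{\psi(v)}(\boldsymbol\theta)=L_{\phi(u)\psi(v)}(\boldsymbol\theta)\,Z(\boldsymbol\theta). \tag{3}
$$
This holds at $\boldsymbol\theta=\boldsymbol\lambda(\mathbf y)$ almost surely, and hence on $\Theta$ by (A3). In the sufficient case, Lemma 1 gives it on $\Theta$ directly. By analytic continuation, (3) holds on $\Theta+\mathrm i\mathbb R^d$.

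**Step 2: the features share the zeros.** Let $z$ be a zero of $Z_1$ of multiplicity $r(z)$. The $k$-th derivative of $L_{\phi(u)}$ in $\theta_1$ at $z$ is
$$
c_{k,\phi}(\boldsymbol\theta')=\mathbb E\big[\phi(u)\,t_1^k\,e^{zt_1+\boldsymbol\theta'^\top\mathbf t'}\big].
$$
Let $r_u(z)$ be the least $k$ such that $c_{k,\phi}\not\equiv0$ for some $\phi$. Taking $\phi=1$ shows that it is finite. Define $r_v(z)$ in the same way.

Choose $\phi$ and $\psi$ attaining these minima. On the left of (3), the coefficient of $(\theta_1-z)^{r_u(z)+r_v(z)}$ is a product of two nonzero holomorphic functions of $\boldsymbol\theta'$. Their domain is connected, so the product is nonzero. The right side is divisible by $(\theta_1-z)^{r(z)}$. Therefore
$$
r_u(z)+r_v(z)\ge r(z). \tag{4}
$$

For $k<r_u(z)$, the function $c_{k,\phi}$ vanishes for every $\phi$ and every imaginary $\boldsymbol\theta'$. Uniqueness of Fourier transforms gives
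$$
\mathbb E\big[t_1^ke^{zt_1}\,\big|\,u,\mathbf t'\big]=0\quad\text{almost surely},\qquad k<r_u(z). \tag{5}
$$
There are countably many pairs $(z,k)$, so one null set serves for all of them.

**Step 3: finite fibres have positive probability.** Suppose that $u$ depends on $s_1$. Consider the continuous map $\Gamma(\mathbf s)=(u(\mathbf s),\mathbf t')$. The set of points having at least $n$ preimages is $\sigma$-compact. To see this, restrict to $n$-tuples in a compact set whose mutual distances are at least $1/k$. Hence the set $\mathcal F$ of points with finitely many preimages is Borel.

By continuity, $u(\cdot,\mathbf s')$ is nonconstant for all $\mathbf s'$ in a nonempty relatively open set. Fix such an $\mathbf s'$. By (A4), only finitely many lines parallel to the first axis share its value of $\mathbf t'$. Regularity then gives a Lebesgue-null set $N$ such that $(c,\mathbf t')\in\mathcal F$ for every $c\notin N$.

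The range of $u(\cdot,\mathbf s')$ is a nondegenerate interval, and locally Lipschitz functions map null sets to null sets. The set $\{s_1:u(s_1,\mathbf s')\notin N\}$ therefore has positive measure. Fubini's theorem gives $P_{\mathbf 0}(\Gamma(\mathbf s)\in\mathcal F)>0$.

**Step 4: conclusion.** The conditional law of $\mathbf s$ given $\Gamma(\mathbf s)$ is almost surely concentrated on the corresponding fibre. By Step 3, one of these conditional laws has finite support and satisfies all the equations (5). The Laplace transform of $t_1$ under this law is an exponential sum $E_u$. It vanishes to order at least $r_u(z)$ at every zero $z$ of $Z_1$.

If $v$ also depended on $s_1$, we would obtain $E_v$ in the same way. The product $E_uE_v$ is an exponential sum, and (4) shows that $E_uE_v/Z_1$ is holomorphic. This contradicts rigidity and proves the first assertion.

Functions of disjoint sets of sources are independent given $\mathbf y$ by (A1), so (i) follows. Part (ii) follows by counting disjoint nonempty subsets of $\{1,\dots,d\}$. ∎

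## D Proof of Theorem 2

We use the following form of the Phragmén–Lindelöf principle. Suppose that a subharmonic function on a sector of opening $\pi/\kappa$ is at most $M$ on the boundary, and is at most $O(1+|z|^\rho)$ for some $\rho<\kappa$. Then it is at most $M$ throughout the sector.

**Lemma 2.** *Suppose that (A5) holds and $\mathbf t=\mathbf U+\mathbf V$, where $\mathbf U$ and $\mathbf V$ are independent under $P_{\mathbf 0}$. Then there are functions $\alpha_i$ and constants $c_{ik}=c_{ki}$ such that*
$$
\log\mathbb Ee^{\boldsymbol\theta^\top\mathbf U}=\sum_i\alpha_i(\theta_i)+\sum_{i<k}c_{ik}\theta_i\theta_k,\qquad\boldsymbol\theta\in\mathbb R^d. \tag{6}
$$

*Proof.* We may assume $d\ge2$. Let $a$ and $b$ be the moment generating functions of $\mathbf U$ and $\mathbf V$. Since $ab=Z$, both are finite on $\mathbb R^d$ and extend to entire functions. Jensen's inequality gives $b(\boldsymbol\theta)\ge e^{\boldsymbol\theta^\top\mathbb E\mathbf V}$ for real $\boldsymbol\theta$. Thus, for fixed $\boldsymbol\eta\in\mathbb R^{d-1}$ and $z=\xi+\mathrm i\tau$,
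$$
|a(z,\boldsymbol\eta)|\le a(\xi,\boldsymbol\eta)\le\exp\big(Ce^{C\xi^2}\big). \tag{7}
$$

The zeros of $a(\cdot,\boldsymbol\eta)$ lie in the discrete zero set of $Z_1$. By the argument principle, their multiplicities are locally constant in $\boldsymbol\eta$, and hence constant. For fixed real $\boldsymbol\eta$ and $\boldsymbol\delta$, we can therefore write
$$
\frac{a(z,\boldsymbol\eta+\boldsymbol\delta)\,a(z,\boldsymbol\eta-\boldsymbol\delta)}{a(z,\boldsymbol\eta)^2}=e^{\Delta(z)}, \tag{8}
$$
where $\Delta$ is entire and real on $\mathbb R$. We show that $\Delta$ is constant. The constants below may depend on $\boldsymbol\eta$ and $\boldsymbol\delta$.

*Bound on the real axis.* The functions $\log a$ and $\log b$ are convex, so their second differences in the direction $(0,\boldsymbol\delta)$ are nonnegative. The sum of these differences is the second difference of $\log Z$, which does not depend on $\xi$. Hence $0\le\Delta(\xi)\le C$.

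*Bound in the plane.* Let $N$ and $D$ be the numerator and denominator in (8). For $L\ge1$, (7) bounds both by $e^{K_L}$ on the strip $|\xi|<L$, where $K_L=Ce^{CL^2}$. Map this strip onto the unit disc by $w=\tan(\pi z/(4L))$.

By Jensen's formula, the mean of $\big|\log|N|\big|$ over each circle centred at $w=0$ is at most $2K_L-\log N(0)$. The analogous bound holds for $D$. The circle means of $|\operatorname{Re}\Delta|$ are therefore at most $CK_L$. Since $\Delta(0)$ is real, the Schwarz integral formula gives
$$
|\Delta(z)|\le \frac{CK_L}{1-|w|^2}.
$$
For $|\xi|\le L/2$,
$$
1-|w|^2=\frac{\cos(\pi\xi/(2L))}{|\cos(\pi z/(4L))|^2}\ge2^{-1/2}e^{-\pi|\tau|/(2L)}.
$$
Thus $\log|\Delta(z)|\le C(L^2+|\tau|/L)$. Choosing $L=1+2|\xi|+|\tau|^{1/3}$ yields
$$
\log|\Delta(\xi+\mathrm i\tau)|\le C_1\big(1+\xi^2+|\tau|^{2/3}\big). \tag{9}
$$

*Removing the quadratic term.* For $\varepsilon>0$, consider the sector $\{\tau\ge0,\ \xi\ge\varepsilon\tau\}$ and the subharmonic function
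$$
H_\varepsilon(z)=\log|\Delta(z)|-C_1\varepsilon\xi\tau-2C_1\operatorname{Re}z^{2/3}.
$$
In the first quadrant, $2\operatorname{Re}z^{2/3}\ge|z|^{2/3}$. On the ray $\xi=\varepsilon\tau$ we have $\xi^2=\varepsilon\xi\tau$, so (9) gives $H_\varepsilon\le C_1$ there. On the positive real axis, $H_\varepsilon$ is bounded above independently of $\varepsilon$.

The opening of the sector is less than $\pi/2$, and the growth of $H_\varepsilon$ is at most quadratic. Hence $H_\varepsilon\le C_2$ on the sector, with $C_2$ independent of $\varepsilon$. Letting $\varepsilon\to0$, and treating the other quadrants by reflection, we get
$$
\log|\Delta(z)|\le C_2+2C_1|z|^{2/3}\qquad\text{on }\mathbb C.
$$
The Phragmén–Lindelöf principle in the upper and lower half-planes now shows that $\Delta$ is bounded. By Liouville's theorem, it is constant.

It follows that $\partial_1\partial_k\partial_l\log a=0$ whenever $k,l\ne1$. The same holds with any coordinate in place of the first. Thus every third derivative of $\log a$ vanishes unless its three indices coincide. Every mixed second derivative is therefore constant, which proves (6). ∎

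*Proof of Theorem 2.* **(a) implies (b).** Fix $j$. With the maps from Lemma 1, apply Lemma 2 to $\mathbf U=\mathbf a_j(h_j)$ and $\mathbf V=\sum_{l\ne j}\mathbf a_l(h_l)$. By minimality, $\mathbf U$ is a function of $\mathbf t$. For real $\eta$ and $\boldsymbol\theta$, (6) gives
$$
\mathbb Ee^{\eta U_1+\boldsymbol\theta^\top\mathbf t}=a(\boldsymbol\theta+\eta\mathbf e_1)\,b(\boldsymbol\theta)
=Z_1(\theta_1)e^{\alpha_1(\theta_1+\eta)-\alpha_1(\theta_1)}\prod_{k\ge2}Z_k(\theta_k)e^{\eta c_{1k}\theta_k}.
$$
Let $\nu_k$ be the law of $t_k$ under $P_{\mathbf 0}$. The display shows that reweighting $\bigotimes_k\nu_k$ by $e^{\eta U_1}$ and normalizing gives a product measure. For $k\ge2$, its $k$-th marginal is $\nu_k$ translated by $\eta c_{1k}$.

Density ratios of equivalent product measures factorize. Taking $\eta=1$, we obtain $U_1=\sum_k\varphi_k(t_k)$ almost surely. Consequently, for $k\ge2$ and every $\eta$,
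$$
\nu_k\text{ translated by }\eta c_{1k}\quad\text{equals}\quad e^{\eta\varphi_k-n(\eta)}\nu_k, \tag{10}
$$
where $n(\eta)=\log\int e^{\eta\varphi_k}d\nu_k$ is finite and continuous. If $c_{1k}=0$, then $\varphi_k$ is almost surely constant.

Suppose that $c=c_{1k}\ne0$. Then $\nu_k$ is equivalent to all its translates, so it has an almost everywhere positive Lebesgue density $e^{\ell}$. For each $\eta$, (10) reads
$$
\ell(r-c\eta)-\ell(r)=\eta\varphi_k(r)-n(\eta)\quad\text{for almost every }r.
$$
Compare one translation by $c(\eta+1)$ with successive translations by $c\eta$ and $c$. This gives
$$
\varphi_k(r-c\eta)-\varphi_k(r)=n(1)+n(\eta)-n(\eta+1)\quad\text{for almost every }r.
$$
The right side is continuous in $\eta$. It is additive in $\eta$, by the form of the left side, and is therefore linear. Hence $\varphi_k$ minus a linear function is almost everywhere invariant under each translation. Thus $\varphi_k(r)=\beta r+\gamma$ almost everywhere.

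Comparing means in (10) now gives $(\log Z_k)'(\beta\eta)=(\log Z_k)'(0)+c\eta$. Hence $\beta\ne0$ and $\log Z_k$ is quadratic, so $t_k$ is Gaussian.

The argument applies to every coordinate of $\mathbf U$, and $c_{ik}=c_{ki}$. A nonzero $c_{ik}$ would thus make both $t_i$ and $t_k$ Gaussian. By (a), all $c_{ik}$ vanish. Therefore $U_i$ is a function $a_{ij}(t_i)$, and (6) shows that the coordinates of $\mathbf U$ are independent.

The vectors $\mathbf a_j(h_j)$ are independent across $j$. Hence all $dm$ pieces are independent under $P_{\mathbf 0}$. They remain independent under every $P_{\boldsymbol\theta}$, since its density factorizes over them.

Finally, $h_j=H(\mathbf U+\mathbf V)$ for a Borel function $H$, and $(h_j,\mathbf U)$ is independent of $\mathbf V$. By Fubini's theorem, there is a fixed $\mathbf v$ with $h_j=H(\mathbf U+\mathbf v)$ almost surely. This proves (b).

**(b) implies (a).** Suppose that $t_1$ and $t_2$ are Gaussian. Their variances $\sigma_1^2$ and $\sigma_2^2$ do not depend on the parameter. The features $t_1/\sigma_1\pm t_2/\sigma_2$, together with $t_3,\dots,t_d$, are independent given $\mathbf y$ and minimal sufficient.

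For each $i$, the joint law of $t_i$ and $t_1/\sigma_1+t_2/\sigma_2$ is equivalent to the product of its marginals. Hence no nonconstant function of $t_i$ is a function of that feature, and (b) fails.

**The locally Lipschitz case.** Put $u_j=h_j\circ\mathbf f$. Suppose that $a_{ij}(t_i)$ and $a_{il}(t_i)$ are both nonconstant, with $j\ne l$. By (b) and Fubini's theorem, we can fix the other sources so that $u_j$ and $u_l$ become nonconstant functions of $s_i$ that factor almost surely through $a_{ij}(t_i)$ and $a_{il}(t_i)$, respectively. These two functions are independent under $\mu_i$.

The law of each has a nonzero absolutely continuous part, contributed by the set where its derivative is nonzero. Their joint law therefore has a nonzero absolutely continuous part in $\mathbb R^2$. But that law is concentrated on a locally Lipschitz curve, which has zero area. This is a contradiction.

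Each $t_i$ thus belongs wholly to one feature. So $h_j$ and $(t_i)_{i\in G_j}$ determine each other, where the nonempty sets $G_j$ partition $\{1,\dots,d\}$. By continuity, $u_j$ is a function of $(s_i)_{i\in G_j}$ only. By (A4), it is finite-to-one in these variables outside a null set $N$. If $n=|G_j|\ge2$, the coarea formula gives
$$
\int|\nabla u_j|=\int\mathcal H^{n-1}\big(u_j^{-1}(c)\setminus N\big)\,dc=0,
$$
so $u_j$ would be constant. Hence every $G_j$ is a singleton. ∎

## E Proof of Proposition 3

**(a)** We first construct a function of $s_1$ that has a constant density on an interval for every value of $\mathbf y$.

Let $\mathbf p(s)$ be the vector of conditional densities of $s_1$ at $s$, with one entry for each value of $\mathbf y$. Choose interior points $\sigma_1,\dots,\sigma_R$ of $I_1$ such that the $\mathbf p(\sigma_r)$ form a basis of the span $W$ of all $\mathbf p(s)$. Near $\boldsymbol\rho=\mathbf 0$, define
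$$
\Phi(\boldsymbol\rho)=\sum_{r=1}^R\int_{\sigma_r-\rho_r}^{\sigma_r+\rho_r}\mathbf p(s)\,ds\in W .
$$
This map is $C^1$, and its derivative at $\mathbf 0$ has the columns $2\mathbf p(\sigma_r)$. The inverse function theorem gives a $C^1$ curve $\boldsymbol\rho(c)$ with
$$
\Phi(\boldsymbol\rho(c))=c\sum_r\mathbf p(\sigma_r),\qquad\boldsymbol\rho(0)=\mathbf 0,\qquad\rho_r'(0)=\tfrac12 .
$$
Choose $\varepsilon>0$ so small that every $\rho_r'$ is positive on $[0,\varepsilon]$, and the intervals $|s-\sigma_r|\le\rho_r(\varepsilon)$ are disjoint subsets of $I_1$.

Set $F_1(s)=\varepsilon-c$ when $|s-\sigma_r|=\rho_r(c)$ for some $r$ and $c\in[0,\varepsilon]$, and set $F_1=0$ elsewhere. This function is Lipschitz and compactly supported. For $0<c<\varepsilon$, the conditional probabilities of $\{F_1(s_1)>\varepsilon-c\}$ are the entries of $\Phi(\boldsymbol\rho(c))$, which are linear in $c$. Hence $F_1(s_1)$ has a constant conditional density on $(0,\varepsilon)$. Construct $F_2(s_2)$ likewise, with a common $\varepsilon$.

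We now use a radius-dependent rotation, as in Hyvärinen and Pajunen (1999). Let $\Psi$ rotate the plane about the centre of $(0,\varepsilon)^2$ by a smooth function of the radius. Take the angle to be $\pi/4$ near the centre, and zero outside a disc contained in the square. This map preserves area, so it preserves every conditional law of $(F_1,F_2)$.

The two coordinates of $\Psi(F_1(s_1),F_2(s_2))$ are therefore independent given $\mathbf y$, and both depend on both sources. They are Lipschitz and have bounded variation on each coordinate line, so they are regular.

**(b)** Given $\mathbf y$, the $t_i$ are independent exponential variables with some rates $\kappa_i$. Put $u=\min(t_1,t_2)$ and $v=t_1-t_2$. Then $t_1=u+v^+$ and $t_2=u+v^-$, which gives minimal sufficiency. The joint density of $(u,v)$ on $(0,\infty)\times\mathbb R$ is
$$
\kappa_1\kappa_2\,e^{-(\kappa_1+\kappa_2)u}\,e^{-\kappa_1v^+-\kappa_2v^-},
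$$
which factorizes. Both features are piecewise linear in $\mathbf s$, and hence regular.

**(c)** Integration by parts gives $\mathbb E_\theta[s_i^3]=\theta$. Differentiating in $\theta$ gives $\operatorname{Cov}_\theta(s_i,s_i^3)=1$. The conditional covariance of the two features is therefore $1-1=0$.

The features are polynomials, so they are regular. For fixed $s_1+s_2$, the second feature is strictly increasing in $s_1$. The pair thus determines $\mathbf s=\mathbf t$ and is minimal sufficient.

**(d)** Under Lebesgue measure, the digits $b_k$ of $s_1=\sum_k2^{-k}b_k$ are independent. The weight $e^{\theta s_1}=\prod_ke^{\theta2^{-k}b_k}$ factorizes over the digits, so it preserves their independence. ∎
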